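# Graph-Theoretic Characterizations of the Communication Cost of Controllability for Multi-Agent Systems with Switching Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must agents communicate so that the leaders can steer them between any two configurations? We study this question for single integrators that follow the nearest neighbor rule with nonnegative weights on an undirected graph. Topologies, dwell times and leader inputs are designed together. Communication is counted in monotone pieces of the transmitted signals, which is one per activation when agents talk in pairs. The answer is governed by the junctions, that is, the followers with at least three neighbors.

When the weights may be designed, a cut condition characterizes the sufficient link budgets up to an absolute constant factor. It also gives the minimum cost for arbitrary link prices up to such a factor. For unit prices and $n$ followers, the minimum cost is $D+O(n)$, where $D$ is the sum of the distances from the followers to the nearest leader or junction. For any prescribed positive weights it is $\Theta(D+n)$. In contrast, pairwise communication with dwell times fixed in advance costs the sum of the distances to the leaders, which can be quadratic in $n$ when $D$ is linear.

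## I. Introduction

In a leader-follower network, an operator drives a few agents and the others react only to their neighbors. Every command must travel over communication links, and these are often the scarce resource. It is therefore natural to ask both whether the group can be controlled and how much communication this takes.

The first question is well understood. Tanner [1] formulated it for a fixed topology, and Zamani and Lin [2] showed that connectivity suffices once the weights may be chosen. Liu, Lin and Chen [3] proved that a switching network is structurally controllable exactly when its union graph is leader-follower connected. They observed that links can therefore be turned on and off to save communication, and they closed with two problems. One is to find the switching sequence of minimum communication cost. The other is to design the switching path and the control signal together in an optimal way.

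Related work treats other aspects of switching. A controllable switched linear system has a single switching signal that serves all pairs of states [4], [5]. Pósfai and Hövel [6] described structural controllability along a given discrete-time sequence by disjoint time-respecting paths. The number of actuators [7], the control energy [8] and the speed of consensus [9] have also been studied under switching. Closest to our counting problem is the work on elementary moves that began with Johansen [10]. Kulp et al. [11] showed that an attainable configuration of $n\ge4$ points in the plane is reached with fewer than $5n$ moves of one point toward another, and Robert [12] treated three points. There every pair may interact and there are no leaders. To our knowledge, the dependence of the communication cost on the graph has not been determined.

In this paper we address both problems of [3] for nonnegative weights without self-loops, allowing any subgraph of the union graph as a topology. Letting the dwell times depend on the initial and target states does not change which networks are controllable. It does change their cost, because a follower with three neighbors can then act as a leader. It keeps a large positive value at one neighbor and a large negative value at another, and by timing its exchanges with them it presents any desired value to the third. We show that, up to constant factors, no other saving is possible:

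- With designed weights, a cut condition characterizes the sufficient link budgets up to a constant factor (Theorem 1).
- With designed weights, the minimum cost is determined up to a constant factor for arbitrary link prices (Theorem 2), and up to an additive $O(n)$ for unit prices (Theorem 3).
- With any prescribed positive weights and unit prices, the same order of cost is attained (Theorem 4).
- For formations in $\mathbb R^d$, the upper bounds grow by a factor of at most $2d$, and linear growth in $d$ is unavoidable in general for pairwise communication (Theorem 5).

The lower bounds in Theorems 1–4 allow the topologies, weights and dwell times all to depend on the two states. The upper bounds use one fixed sequence of single links, computable in polynomial time.

Section II sets up the problem. Sections III and IV treat designed and prescribed weights, and Section V treats formations. Section VI gives examples, and Section VII lists open problems.

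## II. Preliminaries and Problem Formulation

### A. Graph Theory Preliminaries

Let $\mathcal G$ be a simple undirected graph on a set $F$ of $n$ followers and a set $L$ of leaders, with no links between leaders. Throughout, $\mathcal G$ is *leader-follower connected*: every follower has a path to a leader. For $S\subseteq F$, let $\partial S$ be the set of links with exactly one end in $S$.

A *junction* is a follower of degree at least three, and $J$ is the set of junctions. A *claw* consists of three links at a common follower, called its center. Their other ends are its leaves. Put
$$\delta(v)=\operatorname{dist}(v,L\cup J),\qquad D=\sum_{v\in F}\delta(v).$$

Let $\bar{\mathcal G}$ be obtained by merging all leaders into one vertex, the *root*. A *spanning tree* always means a spanning tree of $\bar{\mathcal G}$, so it has $n$ links. A *route* for a follower $v$ is a connected subgraph of $\bar{\mathcal G}$ that contains $v$ and also contains the root or a claw.

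### B. Multi-Agent System and Communication Cost

The agents have scalar states, except in Section V, and obey
$$\dot x_i=\sum_{j\in\mathcal N_i(t)}w_{ij}(t)(x_j-x_i)\quad(i\in F),\qquad \dot x_j=u_j\quad(j\in L).\tag{1}$$
Here $\mathcal N_i(t)$ is the neighbor set in the current topology. As in [3], $w_{ij}$ and $w_{ji}$ may differ. Unlike [3], we require nonnegative weights and omit self-loops.

A *maneuver* is a finite sequence of subgraphs of $\mathcal G$, each with constant weights and a dwell time, together with piecewise continuous leader inputs. A *transfer* is a pair $(x^0,x^1)$ of initial and target states of the followers. Leaders can be moved anywhere while all links are off, so their initial and final positions play no role.

A link that stays on can carry an arbitrarily complicated waveform, so it is not enough to count activations. A sampled signal that retains the turning points needs at least one sample per monotone piece. This motivates the following measure.

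**Definition 1.** A *session* of a link is a time interval during which the link is on and the states of both its ends are monotone. The *load* of the link in a maneuver is the least number of sessions that cover the times at which it is on.

An *exchange* is an interval in which a single link $\{i,j\}$ is on and the leaders are at rest. Put $w_{ji}=0$ if $j$ is a leader. An exchange of duration $t$ displaces the follower $i$ by
$$\frac{w_{ij}}{w_{ij}+w_{ji}}\bigl(1-e^{-(w_{ij}+w_{ji})t}\bigr)(x_j-x_i),\tag{2}$$
and displaces $j$ by $-w_{ji}/w_{ij}$ times this amount. The two agents approach each other monotonically and keep their order. Thus an exchange is one session. It can be implemented by sending one sample in each direction.

**Definition 2.** A *schedule* is a finite sequence of exchanges with specified links and positive weights. It is *controllable* if every transfer is achieved by some choice of positive dwell times and leader positions.

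**Definition 3.** A *budget* $k$ assigns a nonnegative integer $k_e$ to each link. It is *sufficient* if every transfer is achieved by a maneuver whose load on each link $e$ is at most $k_e$. For link prices $c_e>0$, the *minimum communication cost* is
$$C(c)=\sup_{(x^0,x^1)}\ \min_{\text{maneuvers from }x^0\text{ to }x^1}\ \sum_e c_e\,\operatorname{load}(e).$$

Only communication among agents is charged. The dwell times are control variables, like the leader inputs.

### C. Schedules with Fixed Dwell Times

The following elementary fact, in the spirit of [6], is the benchmark for joint design.

**Lemma 1.** Suppose the dwell times of a schedule are fixed and only the leader positions depend on the transfer. Then the least number of exchanges that permits every transfer is $\sum_{v\in F}\operatorname{dist}(v,L)$.

*Proof. Necessity:* Start from $x^0=0$ and fix $S\subseteq F$. The final state of $S$ is a linear function of the displacements that its members undergo in exchanges on $\partial S$. So there are at least $|S|$ such exchanges. Sum over the sets $\{v:\operatorname{dist}(v,L)\ge r\}$, $r\geq1$, whose boundaries are disjoint.

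*Sufficiency:* Treat the followers in order of decreasing distance. For $v$, activate in order the links of a shortest path from a leader to $v$. By (2), the resulting state of $v$ is an affine function of the leader position with nonzero slope. No follower treated earlier is disturbed. ∎

## III. Communication Cost with Designed Weights

Let $k$ be a nonnegative real vector on the links, and write $k(\partial S)=\sum_{e\in\partial S}k_e$. For a follower $v$, let $s_k(v)$ be the sum of $k_e$ over the links at $v$ after the two largest values are deleted. Thus $s_k(v)=0$ unless $v$ is a junction. The function $s_k(v)$ is nondecreasing and positively homogeneous in $k$. Consider the conditions
$$k(\partial S)\ge1\qquad\text{for all nonempty }S\subseteq F,\tag{3}$$
$$k(\partial S)+\sum_{v\in S}s_k(v)\ge|S|\qquad\text{for all }S\subseteq F.\tag{4}$$
For a budget, (3) is the connectivity criterion of [3]. Condition (4) is the cut bound from the proof of Lemma 1, with an additional supply at each junction.

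We begin with two lemmas for the lower bounds. They rest on the classical fact that diffusion along a path does not create sign changes (see [13]). A *coloring* gives each follower a sign, and a *flip* changes the color of one follower.

**Lemma 2.** Suppose a maneuver takes the followers from $0$ to $\xi\in\{-1,1\}^F$. Then the links of positive load contain a spanning tree. Moreover, some sequence of flips turns the all-minus coloring into $\xi$, with each flip of a follower $v$ charged to a link $\{u,v\}$, so that:

(a) $u$ is a leader or already has the color that $v$ takes;

(b) at most $\operatorname{load}(e)$ flips are charged to each link $e$.

*Proof.* Followers that are not joined to a leader by links of positive load stay at $0$. This proves the first claim.

Each follower state is $C^1$ between switching instants. By Sard's theorem, some $\theta\in(0,1)$ is neither a critical value of a follower state nor its value at a switching instant. Each follower then meets $\theta$ finitely often, always with nonzero velocity. Color a follower plus when it is above $\theta$ and minus when it is below. List the crossings in time order, breaking ties arbitrarily.

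If $v$ crosses upward at time $t$, then (1) gives an active link $\{u,v\}$ with $x_u(t)>\theta$. Charge the flip to this link. Since $u$ is not crossing at time $t$, (a) holds. Downward crossings are symmetric.

In one session each end crosses at most once. Suppose two flips in the same session are charged to $\{u,v\}$, say an upward flip of $v$ at time $t$ and a flip of $u$ at time $t'\ge t$. Since $x_u(t)>\theta$, the second flip is downward, which requires $x_v(t')<\theta$. This contradicts the monotonicity of $x_v$, and (b) follows. ∎

**Lemma 3.** For each $\xi\in\{-1,1\}^F$, take a maneuver from $0$ to $\xi$ with finite loads. Let $\bar k_e$ be the load of $e$ averaged over all $\xi$. Then $4\bar k$ satisfies (4).

*Proof.* Fix $S\subseteq F$. At each $v\in S$, mark two links with the largest values of $\bar k$, or all links if there are fewer than two. Let $H$ be the graph on $S$ formed by the links marked at both ends. Its degrees are at most two. Let $E'$ consist of all other links with an end in $S$. Each of them lies in $\partial S$ or is unmarked at an end in $S$, so
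$$\sum_{e\in E'}\bar k_e\le\bar k(\partial S)+\sum_{v\in S}s_{\bar k}(v).$$

Along the flips of Lemma 2, let $\beta$ be the number of components of the subgraph of $H$ induced by the plus vertices. Initially $\beta=0$. Any flip increases $\beta$ by at most one. A flip charged to a link of $H$ does not increase it. Indeed, by (a), a new plus vertex joins an existing component, and a new minus vertex has at most one plus neighbor in $H$. Hence the final value of $\beta$ is at most the total load on $E'$.

The final value is also at least the number of plus vertices minus the number of links of $H$ with two plus ends. Its average is therefore at least $|S|/2-|S|/4=|S|/4$. ∎

For the upper bounds we use a game on $\bar{\mathcal G}$. Some followers carry one pebble each, colored plus or minus. A *move* takes a pebble along a link to one of the following:

- an empty follower;
- a follower with a pebble of the same color, in which case the two pebbles merge;
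- the root, where the pebble disappears.

To *clear* a configuration is to remove all its pebbles. Read backward, a move copies a value from a neighbor. This is the duality between coalescing walks and the voter model [14].

**Lemma 4.** Let $T$ be a spanning tree. Put on every follower $v$ a pebble of color $\chi(v)=(-1)^{\operatorname{depth}_T(v)}$. Suppose this configuration can be cleared with $m_e$ moves along each link $e$. Then there is a controllable schedule with $m_e+1$ exchanges on each link of $T$ and $m_e$ exchanges on every other link.

*Proof.* Put $K=\sum_em_e$ and $\varepsilon=1/(10(K+n))$. Given a transfer, choose $M>0$ with $\|x^0\|_\infty,\|x^1\|_\infty\le M/2$. The leaders will be at $\pm M$ during exchanges, so all followers stay in $[-M,M]$.

Read the moves in reverse order. Replace a move from $v$ to $u$ by the assignment $x_v:=x_u$. If $u$ is the root, first place the corresponding leader at $M$ times the color of the pebble. By induction, at each stage every follower carrying a pebble has state $M$ times its color. This is vacuous at the start. At the end it gives $x_v=\chi(v)M$ for all $v$.

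Say that $v$ *listens to* $u$ in an exchange with $w_{vu}=1$ and, if $u$ is a follower, $w_{uv}=\varepsilon$. Then $u$ moves by at most $2M\varepsilon$, however long the exchange lasts. After time $\ln(1/\varepsilon)$, the two agents are within $2M\varepsilon$ of each other. So this exchange reproduces the assignment with error at most $4M\varepsilon$. Assignments are nonexpansive in the maximum norm. After all $K$ are replaced by exchanges, each $v$ is therefore within $4M\varepsilon K$ of $\chi(v)M$.

Finally, let each follower $v$ listen once to its parent in $T$, with children treated before parents. If the parent is a leader, place it at $-\chi(v)M$. Since
$$4M\varepsilon K+2M\varepsilon n<M/2,$$
$v$ starts at distance less than $M/2$ from $\chi(v)M$ and moves toward a limit at distance less than $M/2$ from $-\chi(v)M$. It passes through $x^1_v$ at a positive finite time. End the exchange then. No later exchange involves $v$. ∎

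**Remark 1.** Only the last $n$ dwell times of this schedule depend on the transfer. Each is set by a local rule: the follower disconnects when it reaches its own target. The leaders need to know only the bound $M$.

Two operations will be used to clear pebbles. The first is standard in pebble motion, where vertices of degree three also play a special role [15].

*Slide.* Take a path from an occupied follower $u$ to a vertex $u'$ that is empty or is the root, with only followers in its interior. Move the last pebble on the path to $u'$, the previous pebble to the place just vacated, and so on. Each link of the path is used once. The occupied set loses $u$, gains $u'$ if it is a follower, and is otherwise unchanged.

*Merge.* Take a claw whose center is empty and whose three leaves are occupied followers. Two leaves have the same color. Move one of these pebbles through the center onto the other. Two links are used once each, and the occupied set loses one leaf.

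**Lemma 5.** Let $T$ be a spanning tree. Take any configuration and a route for each occupied follower, and let $\rho_e$ be the number of these routes that contain $e$. The configuration can be cleared with at most $8\rho_e+51$ moves along each link of $T$ and at most $8\rho_e$ moves along every other link.

*Proof.* List the occupied followers as $v_1,\dots,v_m$ in depth-first order of $T$. Let $Q_t$ be the path in $T$ from $v_t$ to $v_{t+1}$. Each link lies on at most two of these paths. Step $t$ will change the occupied set from $\{v_t,\dots,v_m\}$ to $\{v_{t+1},\dots,v_m\}$.

For $t\in\{1,m-1,m\}$, slide $v_t$ to the root along $T$. For any other $t$, let $N_t$ be the union of $Q_{t-1},Q_t,Q_{t+1}$ and the route of $v_t$. This graph is connected. If it contains the root, slide $v_t$ to the root within it.

Otherwise $N_t$ contains a claw, the empty follower $v_{t-1}$, and the three occupied followers $v_t,v_{t+1},v_{t+2}$. Work inside $N_t$. If the center of the claw is occupied, slide it to an empty leaf, or to $v_{t-1}$ if no leaf is empty. Then fill each empty leaf by a slide from an occupied vertex outside the claw. Such a vertex exists because $N_t$ holds at least three pebbles. This takes at most three slides in total. Now merge.

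The occupied set has the desired size and agrees with the desired set outside $N_t$. It has at most four unwanted members, namely $v_t$ and the destinations of the slides. At most four more slides finish the step. Thus each link of $N_t$ is used at most eight times.

A link of $T$ belongs to $Q_{t-1}\cup Q_t\cup Q_{t+1}$ for at most six values of $t$. With the three exceptional steps, this accounts for $6\cdot8+3=51$ moves. ∎

**Lemma 6.** Suppose $k$ satisfies (4). Then each follower can distribute a unit weight over its routes so that the routes containing any link $e$ have total weight at most $7k_e$. If $k$ is integral, one route per follower suffices.

*Proof.* Give each link $e$ capacity $k_e$. Add a source joined to the root with infinite capacity and to each follower $v$ with capacity $s_k(v)$. Join each follower to a sink with capacity one. A finite cut with the follower set $S$ on the sink side has capacity
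$$k(\partial S)+\sum_{v\in S}s_k(v)+n-|S|\ge n.$$
So there is a flow of value $n$, integral if $k$ is. Decompose it into paths, which put weight at most $k_e$ on $e$. A path that starts at the root is already a route.

Consider the paths that start at a follower $v$. Number the links at $v$ so that $k_{e_1}\ge k_{e_2}\ge\cdots$. These paths have total weight at most $s_k(v)=\sum_{j\ge3}k_{e_j}$. Turn them into routes by attaching the claw $\{e_{j-2},e_{j-1},e_j\}$ to paths of total weight at most $k_{e_j}$, for each $j\ge3$. In the integral case no unit path needs to be split. The claws centered at $v$ put weight at most $3k_e$ on a link $e$ at $v$. A link has two ends, so its total is at most $7k_e$. ∎

We can now characterize the sufficient budgets.

**Theorem 1.** Let $k$ be a budget for system (1) with nonnegative weights. If $k$ is sufficient, then $k$ satisfies (3) and $4k$ satisfies (4). Conversely, if $k$ satisfies (3) and (4), then there is a controllable schedule, with designed weights, that has at most $108k_e$ exchanges on each link $e$.

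*Proof. Necessity:* Lemma 2 gives (3). Apply Lemma 3 to maneuvers that respect the budget. Then $\bar k\le k$, so $4k$ satisfies (4) by monotonicity.

*Sufficiency:* By (3), the links with $k_e\ge1$ contain a spanning tree $T$. Lemma 6 gives routes with $\rho_e\le7k_e$. By Lemmas 4 and 5, there is a controllable schedule with at most $56k_e+52\le108k_e$ exchanges on links of $T$ and at most $56k_e$ on the others. ∎

Next we turn to prices. Let $\mu$ be the price of a cheapest spanning tree, and let $\gamma(v)$ be the price of a cheapest route for $v$.

**Theorem 2.** For system (1) with designed nonnegative weights and any positive link prices,
$$\frac1{29}\Bigl(\mu+\sum_{v\in F}\gamma(v)\Bigr)\le C(c)\le52\mu+8\sum_{v\in F}\gamma(v).$$
A controllable schedule that meets the upper bound can be computed in polynomial time.

*Proof. Lower bound:* Lemma 2 gives $\mu\le C(c)$. Apply Lemma 3 to cheapest maneuvers, and then apply Lemma 6 to $4\bar k$. This gives
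$$\sum_v\gamma(v)\le28\sum_ec_e\bar k_e\le28\,C(c).$$

*Upper bound:* Apply Lemmas 4 and 5 to a cheapest spanning tree and cheapest routes. A cheapest route is a shortest path to the root, or a claw together with a shortest path to it. All claws can be enumerated, and the constructions in both lemmas take polynomial time. ∎

For unit prices, the leading term can be identified exactly.

**Theorem 3.** For system (1) with designed nonnegative weights and unit prices,
$$\max\{n,\ D-n\}\le C(\mathbf 1)\le D+82n.$$
The upper bound is met by a controllable schedule.

*Proof. Lower bound:* Lemma 2 gives $C(\mathbf 1)\ge n$. For $r\ge1$, put $S_r=\{v:\delta(v)\ge r\}$. These followers have degree at most two. By leader-follower connectivity, the components of the subgraph induced by $S_r$ are paths. Choose a target $\xi\in\{-1,1\}^F$ that alternates along each component of $S_1$, and apply Lemma 2.

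Let $P$ be a component of $S_r$, with $|P|$ vertices. The number of its links with differently colored ends rises from $0$ to $|P|-1$. A flip charged to a link of $P$ makes that link monochromatic and affects at most one other link, so it does not increase this number. A flip in $P$ charged to $\partial P$ increases it by at most one. Hence $\partial P$ has total load at least $|P|-1$.

Each link of $\partial P$ joins a vertex with $\delta=r$ to one with $\delta=r-1$. So these boundaries are disjoint for different pairs $(r,P)$. There are at most $n$ such pairs, since each $P$ contains a vertex with $\delta=r$. The total load is therefore at least $\sum_r|S_r|-n=D-n$.

*Upper bound:* The components of the follower subgraph can be treated one after another, and both $D$ and $n$ add over them. So assume there is one component. Let $T$ consist of a spanning tree of that component and one leader link. Start with a pebble on every follower. Call $v$ *far* if $\delta(v)\ge2$. We first empty the far followers.

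For each far $v$, choose a nearest member of $L\cup J$. If it is a leader or has a leader neighbor, slide $v$ to the root in at most $\delta(v)+1$ moves. Otherwise assign $v$ to that junction. All neighbors of such a junction are followers that are not far.

List the junctions with assigned followers as $a_1,\dots,a_p$ in depth-first order of $T$. If $p\ge1$, slide $a_1$ to the root, using at most $n$ moves. Suppose $a_i$ is the only empty follower that is not far. For each $v$ assigned to $a_i$, merge at a claw centered at $a_i$, and then slide $v$ to the vacated leaf. This takes at most $\delta(v)+3$ moves and removes only $v$ from the occupied set. Then, if $i<p$, slide $a_{i+1}$ to $a_i$ along $T$. These last slides take at most $2n$ moves altogether. So the far followers are emptied in at most $D+6n$ moves.

Every remaining follower has a route with at most three links. Lemma 5 clears them in at most $24n+51n$ moves, and Lemma 4 adds $n$ exchanges. ∎

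**Remark 2.** If every follower has degree at least three, then $k\equiv1$ satisfies (3) and (4). A bounded number of exchanges per link then suffices, however large the network is. With fixed dwell times, the leader links alone must carry $n$ exchanges.

## IV. Communication Cost with Prescribed Weights

The schedules of Section III use strongly asymmetric weights, which let one agent copy another. With symmetric weights, an exchange disturbs both agents equally. For unit prices, a different construction attains the optimal order for every choice of positive weights.

**Theorem 4.** There is a sequence of at most $4D+26n$ links, computable from $\mathcal G$ in polynomial time, that is a controllable schedule for every prescribed set of positive weights $w_{ij}$. Hence the minimum communication cost at unit prices is $\Theta(D+n)$ for every such set, with absolute constants.

*Proof.* The lower bound of Theorem 3 holds for all maneuvers, and $\max\{n,D-n\}\ge(D+n)/3$. It remains to construct the schedule.

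*Step 1: programs on a tree.* Let $T$ be a spanning tree. For a follower $v$ with parent $p$, let $T_v$ be the subtree rooted at $v$. A *reset* of $p$ assigns an arbitrary value to $x_p$. A *program* for $v$ is a fixed sequence of resets of $p$ and exchanges on $\{p,v\}$ and on the links of $T_v$. It must begin with a reset, and suitable reset values and positive dwell times must take $T_v$ from any state to any target.

By (2), a reset of $p$ followed by an exchange on $\{p,v\}$ gives $v$ any desired value. We call this *setting* $v$. With a further exchange on $\{v,a\}$, we can instead set a child $a$ of $v$.

We construct programs from the leaves upward. Let $r(v)$ be the number of resets in the program for $v$.

If $v$ is a leaf, set $v$. Then $r(v)=1$.

If $v$ has one child $a$, run the program for $a$, replacing each reset of $v$ by setting $v$. Then set $v$ to its target. This adds $r(a)+1$ exchanges, and $r(v)=r(a)+1$.

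Now suppose $v$ has at least two children. We claim that the programs of any group of children can be run with only two resets of $p$, using a child $h$ outside the group as a helper.

First imagine running these programs in succession with true resets of $v$. Let $R$ be the number of resets, and let $B$ bound $|x_v|$ from the first reset onward. This run depends only on the states and targets of the subtrees in the group. Reproduce it as follows.

1. Set $h$ to a value $M$ larger than $B$ and than the present value of $h$. Since $h$ moves upward and exchanges preserve order, $x_v>M$ afterward.
2. Reset $p$ to $-M'$.
3. Run the programs. Replace each reset of $v$ to a value $b$ by an exchange with $p$ that lowers $v$ to $-B-1$, followed by an exchange with $h$ that raises $v$ to $b$.

Each of the $R$ raises displaces $v$ by at most $2B+1$, and so displaces $h$ by at most $(w_{hv}/w_{vh})(2B+1)$. By (2), a raise is possible whenever
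$$x_h+B+1>(1+w_{hv}/w_{vh})(2B+1).$$
So all raises are possible when $M$ is large. Once $M$ is fixed, the required downward displacements are bounded as well. The same argument shows that they are possible when $M'$ is large. This proves the claim, at the expense of $2+2R$ added exchanges.

Let the children be $a_1,\dots,a_m$. Run the programs of $a_2,\dots,a_m$ with helper $a_1$. Next run the program of $a_1$ with helper $a_2$. This disturbs $a_2$ but none of its descendants. Finally set $a_2$, and then $v$, to their targets. The program has $r(v)=6$ and adds $7+2\sum_ir(a_i)$ exchanges.

For a child of the root, a reset is a motion of a leader. So the programs of these children together form a controllable schedule.

*Step 2: counting exchanges.* A *chain* is a maximal descending path of followers that have exactly one child each. The $j$th vertex from the bottom of a chain has $r\le6+j$, and all other followers have $r\le6$. Every follower adds at most $7+2\sum_a r(a)$ exchanges, where $a$ ranges over its children. Hence the length of the schedule is at most
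$$7n+2\sum_{v\in F}r(v)\le19n+\sum_{\text{chains }P}|P|(|P|+1).\tag{5}$$

*Step 3: choosing the tree.* Keep only one link from each parallel class in $\bar{\mathcal G}$. We use a local improvement familiar from the study of spanning trees with many leaves (cf. [16]).

Let $v_1,\dots,v_m$ be a chain. Suppose some $v_j$ with $3\le j\le m-2$ has a link $\{v_j,y\}$ outside $T$. The path in $T$ from $v_j$ to $y$ begins with three chain vertices $v_j,b_1,b_2$. Replace $\{b_1,b_2\}$ by $\{v_j,y\}$. Then $b_1$ has degree one. If $y=b_2$, no vertex of degree one is lost. Otherwise $b_2$ also has degree one, and only $y$ can be lost. So the number of vertices of degree one increases, and the process ends after at most $n$ replacements.

In the resulting tree, the vertices $v_3,\dots,v_{m-2}$ of each chain have no neighbors in $\mathcal G$ other than their two chain neighbors. Thus $\delta(v_j)\ge\min\{j-2,m-1-j\}$ for these vertices, and
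$$\sum_{j=1}^m\delta(v_j)\ge\frac{m^2-6m}{4}.$$
This inequality is trivial for $m\le6$. It gives $m(m+1)\le4\sum_j\delta(v_j)+7m$, so (5) is at most $4D+26n$. ∎

**Remark 3.** Unlike Lemma 4, this construction may use very large intermediate states. Theorem 4 makes no claim about control energy.

## V. Communication Cost of Formations

Now let the states lie in $\mathbb R^d$. All coordinates obey (1) with the same weights and dwell times, and an exchange carries a whole vector. The scalar lower bounds apply to the first coordinate. The upper bounds need an argument, because one dwell time now acts on all coordinates. We use the idea of normal reachability [17].

**Theorem 5.** If a schedule is controllable for scalar states, then its $2d$-fold repetition is controllable for states in $\mathbb R^d$. Conversely, there is a transfer in $\mathbb R^d$ for which every maneuver that communicates only through exchanges has at least
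$$\frac13\sum_{v\in F}\min\{d,\operatorname{dist}(v,L)\}$$
exchanges.

*Proof. Upper bound:* Start the scalar schedule at $0$. Its final state is a smooth surjective function of the positive dwell times and the leader positions. By Sard's theorem, its derivative is onto at some parameter value. Return the resulting state to $0$ with a second copy of the schedule. With its parameters fixed, this copy acts as an invertible affine map. We obtain a loop from $0$ to $0$ whose final state has surjective derivative in the parameters.

In $\mathbb R^d$, run this loop $d$ times, with the leaders on the $a$th coordinate axis during the $a$th run. Varying the parameters of that run changes only the $a$th coordinates of the followers, with surjective derivative. Later runs act invertibly on these coordinates. So the derivative of the complete final state is onto.

By the implicit function theorem, every transfer with $x^0$ and $x^1$ near $0$ is achieved. Multiplying the states and leader positions by a common factor gives all transfers.

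*Lower bound:* Start from $0$. Fix a sequence of $K$ links and a set $S\subseteq F$, and let $q_S$ be the number of exchanges on $\partial S$. An exchange inside $S$ is described by two real numbers, the fractions of the gap traveled by its two ends. An exchange on $\partial S$ adds a vector in $\mathbb R^d$ to one member of $S$. So the final state of $S$ is a polynomial function of at most $2K+dq_S$ real variables. If $2K+dq_S<d|S|$, the attainable targets form a null set.

There are countably many sequences and sets $S$. Choose a target outside all the resulting null sets. Any sequence of exchanges that reaches it satisfies $|S|\le q_S+2K/d$ for every $S$. Sum over the sets $\{v:\operatorname{dist}(v,L)\ge r\}$ for $r=1,\dots,d$. Their boundaries are disjoint, so $\sum_v\min\{d,\operatorname{dist}(v,L)\}\le3K$. ∎

**Remark 4.** The constant-factor characterizations therefore hold for planar and spatial formations. If $D=O(n)$ and a fixed fraction of the followers lie at distance at least $d$ from the leaders, then $\Theta(dn)$ exchanges are necessary and sufficient.

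## VI. Numerical Examples

The first example shows a junction acting as a leader. Take unit weights, a junction at $0$, and two of its neighbors at $100$ and $-100$. An exchange of duration $-\frac12\ln0.94\approx0.031$ with the first neighbor puts the junction at $3$ and leaves that neighbor at $97$. An exchange of duration about $0.084$ with the second then puts the junction at $-5$ and leaves that neighbor at $-92$. Such values can be presented to the third neighbor with no further message from a leader.

The second example shows that adding agents can reduce the total cost. Take a path of $m$ followers with a leader at one end, so that $D=m(m+1)/2$. Attaching a new pendant follower to each of the $m$ followers gives a comb, with $n=2m$ and $D=m+2$. For $m=1000$ and any positive weights, Lemma 1 and Theorems 3 and 4 give the following counts.

| Network | Followers | Fixed dwell times | Joint design |
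|---|---|---|---|
| Path | 1000 | 500,500 | at least 499,500 |
| Comb | 2000 | 1,002,000 | at most 56,008 |

The third example concerns a scarce leader link. On the path, Theorem 1 with $S=F$ shows that this link needs a budget of at least $m/4$, however freely the followers communicate. Now attach just two pendant followers to the far end, which becomes a junction. Give the leader link budget $1$ and every other link budget $n$. A set $S$ that contains the junction has supply $n$, and any other nonempty set has a boundary link of budget $n$. So (3) and (4) hold. With designed weights, at most 108 exchanges with the leader then suffice, for every $m$.

## VII. Conclusions and Future Work

We have studied the communication cost of controlling a nearest neighbor network with nonnegative weights when switching and inputs are designed together. With designed weights, sufficient budgets and minimum costs are characterized up to absolute constants by a flow problem in which junctions supply flow alongside the leaders. For unit prices the cost is then $D+O(n)$, and its order $D+n$ is the same for all prescribed positive weights. In particular, only long paths of degree-two followers can force a superlinear cost.

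Several questions remain open. We have not characterized budgets or general prices under prescribed weights, nor found the coefficient of $D$ in that case, which lies between 1 and 4. Our constructions also use links in both directions and one at a time. Directed networks, and networks restricted to a given family of topologies, would need further ideas.
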